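# The Cost of Undeclared Access Sets for Stable Transaction Processing in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain is stable if its queues stay bounded while an adversary generates transactions with injection rate $\rho$ and burstiness $b$. Existing stability results assume that each transaction declares the at most $k$ of the $s$ shards that it will access. We remove this assumption. A transaction may discover its shards in $h$ rounds, each depending on the values read so far, so its conflicts depend on the order of execution. We prove three results.

First, the stability threshold does not change. Every rate below the exact threshold for declared transactions admits a stable scheduler, for every $h$ and $b$.

Second, a new threshold governs latency. For $\rho\le (h/3k)^h\,b^{1-h}$, the latency can be independent of $s$, apart from network delay. For $h\ge2$, $b\ge4$ and $\rho\ge(14h/k)^h\,b^{1-h}$, it must grow at least linearly with $s$.

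Third, the latency of a stable system may have to be exponential. For $k=h=2$, $b=12s^3$ and any fixed $\rho<1/2$, the best worst-case latency lies between $2^{\Omega(s)}$ and $2^{O(s\log s)}$, apart from network delay.

Our schedulers use synchronized clocks and one leader that keeps a copy of the state and computes for free. Our lower bounds use accounts of unbounded size. They hold for every scheduler that commits conflicting transactions in different time units, even if every serial order of the workload obeys the adversary's constraint.

## 1 Introduction

Sharding divides the accounts of a blockchain among $s$ groups of nodes, called *shards*, so that transactions on different shards can commit in parallel. Adversarial queuing theory [5] measures how much load such a system can sustain. In any $t$ time units, the adversary may generate at most $\rho t+b$ transactions that access a given shard. The scheduler must keep the queues and the latency bounded.

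Adhikari, Busch and Kowalski [1] gave a single-leader scheduler for the rate $\rho\le\max\{\frac1{16k},\frac1{16\lceil\sqrt s\rceil}\}$, where each transaction accesses at most $k$ shards. This rate is optimal up to a constant factor [2]. The latency is $O(b\min\{k,\sqrt s\}+\mathfrak D)$, where $\mathfrak D$ bounds the network delay. Thus the rate does not depend on the burstiness, and the latency stays $O(bk+\mathfrak D)$ however many shards there are.

That scheduler colors a conflict graph before it executes anything, so it needs every access set in advance. Smart contracts often cannot provide one, because they read one account to learn which account to access next. We ask what remains of these guarantees for such transactions.

The difficulty goes beyond missing information. Committing one transaction changes the access sets of others, so there is no fixed conflict graph to color. We construct workloads in which every serial order produces access sets that the scheduler of [1] would have served quickly, had they been declared. Nevertheless, these workloads have no fast schedule.

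| | Access sets | Injection rate | Latency |
|---|---|---|---|
| Previous work [1] | declared | $\rho\le\max\{\frac1{16k},\frac1{16\lceil\sqrt s\rceil}\}$ | $O(b\kappa+\mathfrak D)$ |
| Theorem 4.2 | $h$ rounds | $\rho\le(h/3k)^hb^{1-h}$ | $\le2(3bk/h)^h+2\mathfrak D$ |
| Theorem 5.3(i) | any $h$ | $\rho<\rho^*$ | bounded |
| Theorem 5.3(ii) | any $h$ | $\rho\le(1-\varepsilon)/\kappa$ | $\le(2b/\varepsilon)^{O(s)}+2\mathfrak D$ |
| Theorem 6.4, for $b\ge4$ and $s\ge k(kb/h)^h$ | $h\ge2$ rounds | $\rho\ge(14h/k)^hb^{1-h}$ | $\ge sb/(7k2^h)$ |
| Corollary 6.8(i), for $b\ge12s^3$ | $h\ge2$ rounds | any fixed $\rho>0$ | $\ge2^{\Omega(s)}$ |

*Table 1: Comparison with [1]. Here $\kappa=\min\{k,\sqrt s\}$, and $\rho^*\ge1/\kappa$ is the exact stability threshold for declared transactions. The last two rows are worst-case lower bounds for all schedulers in the model of Section 3.*

**Contributions.** We let a transaction find its shards in $h\le k$ rounds. The declared case is $h=1$. Table 1 summarizes the results.

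- **The stability threshold is unchanged.** We give a scheduler that is stable at every rate below $\rho^*$, for every $h$ and $b$. Above $\rho^*$, stability fails for some $b$ even with declared transactions.
- **The threshold for latency independent of $s$ is $2^{\pm O(h)}(h/k)^hb^{1-h}$**, for $h\ge2$ and $b\ge4$. For constant $h$ this is $\Theta(k^{-h}b^{1-h})$. Each round of indirection therefore costs a factor $\Theta(kb)$ in the rate. A greedy speculative scheduler attains the bound, and knowing the future does not help.
- **Exponential latency can be unavoidable.** This happens with two-shard transactions and polynomial burstiness. With constant burstiness and $k=\Theta(s^{3/7})$, latency $2^{\Omega(s^{1/7})}$ is unavoidable at the rate $1/(16k)$ of [1].

Both schedulers use a single leader that holds a copy of the state. They need the adversary's constraint only for the order in which they actually commit. The lower bounds hold even when the constraint is satisfied for all orders.

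**Paper Organization.** Section 2 discusses related work, and Section 3 defines the model. Sections 4 and 5 present the two schedulers. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Adversarial queuing theory was introduced for packet routing by Borodin et al. [5]. Busch et al. [4] applied it to transactional memory, and Adhikari et al. [2] to sharding. The latter paper shows that no scheduler is stable above the rate $\max\{2/(k+1),\,2/\lfloor\sqrt{2s}\rfloor\}$. The schedulers of [1], and the stateful schedulers of [3], fetch account states and pre-commit at a leader. In all four papers, the access set of a transaction is fixed when it is generated. To our knowledge, adversarial stability has not been studied for state-dependent access sets.

Many systems support such transactions. Calvin [6] predicts an access set by a trial execution and retries if the prediction fails. Deterministic reservations [7], Aria [8] and Block-STM [9] execute speculatively and repeat conflicting work. Sintr [10] discovers write sets during execution. Our first scheduler follows the familiar speculative pattern; our contribution is its analysis and the matching lower bound. Attiya et al. [11] prove competitive lower bounds for contention managers that do not know the demands of transactions in advance. Our lower bounds apply also to schedulers that know everything.

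We borrow several techniques. Our second scheduler uses backpressure with a quadratic potential, due to Tassiulas and Ephremides [12] and used against adversaries by Aiello et al. [13]. We apply it to a virtual network whose nodes are load vectors. Our registers use the pairwise intersecting sets from the rate bounds of [2, 4]. The tree in Section 6.1 adapts the counter of Wattenhofer and Widmayer [14], whose nodes move to new processors after a fixed amount of work. Section 6.2 uses majority quorums as in [15], and an argument about unchanged views as in [16].

## 3 Technical Preliminaries

There are $s$ shards, each holding a set of accounts. As in [1], each shard runs consensus internally, and we treat it as one reliable process. The *state* is the content of all accounts. We do not limit the size of an account.

**Transactions and Footprints.** A transaction is a deterministic program with at most $h$ rounds. In round 1 it *opens* a fixed nonempty set of shards. In each later round it opens a set of further shards, determined by the contents of the shards already opened. At the end it updates the opened shards as a function of what it has read. The set of opened shards is its *footprint* in the given state. Every footprint has at most $k$ shards, and $1\le h\le k\le s$. Transactions with $h=1$ are *declared*.

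*Example.* Consider the transaction "refund the highest bidder of an auction". It first opens the shard of the auction and then the shard of the bidder, so $h=k=2$. Its footprint changes if a higher bid commits before it.

**Schedules.** As in [1, 2], conflicting transactions take effect in different time units. Formally, in each time unit a schedule commits a set of pending transactions whose footprints in the current state are pairwise disjoint. We call this a *step*. The transactions of a step commute, so the steps define a serial execution. A transaction whose condition fails counts as executed. The scheduler may not drop transactions.

The *latency* is the longest time from the generation of a transaction to its commit. A schedule is *stable* if the number of pending transactions is bounded.

**Communication Model.** Messages arrive within a known delay $\mathfrak D$, which includes consensus. Home shards stamp transactions using synchronized clocks and send them to a leader. The leader knows the parameters and keeps a copy of the state, which is always current because it pre-commits every transaction. It performs one step per time unit and sends the results to the destination shards, which append them in order. Its trial executions and colorings are not charged.

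In the lower bounds, communication is free, and the scheduler may know all programs and all future transactions.

**Adversarial Model of Transaction Generation.** A *workload* consists of an initial state and a set of transactions with generation times. Let $0<\rho\le1$ and let $b\ge1$ be an integer. A serial execution of some of the transactions is *admissible* if the following holds for every shard and every interval of $t$ time units: at most $\rho t+b$ transactions generated in the interval open that shard in this execution.

Our schedulers assume only that their own execution is admissible. Our lower bounds use *strictly admissible* workloads, for which every serial execution of every subset of the transactions is admissible. For declared transactions, admissibility is the constraint of [1, 2].

Footprints are nonempty. Hence an admissible execution with latency $L$ never has more than $s(\rho L+b)$ pending transactions.

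**The Threshold for Declared Transactions.** Let $H$ be a nonempty multiset of footprints. Its *congestion* $\Delta(H)$ is the largest number of its members that contain one shard. Let $\chi(H)$ be the least number of colors such that intersecting members get different colors. Let $\chi_f(H)$ be the fractional relaxation: the least total weight of families of pairwise disjoint footprints that covers each footprint at least as often as it occurs in $H$. Define
$$\rho^*=\inf_H\frac{\Delta(H)}{\chi_f(H)},\qquad \kappa=\min\{k,\sqrt s\}.$$
The following facts are standard.

**Lemma 3.1.**

1. $\chi(H)\le\kappa\,\Delta(H)$. In particular, $\rho^*\ge1/\kappa$.
2. $\chi(H)\le\Delta(H)/\rho^*+2^s$.
3. If $\rho>\rho^*$, then for some $b$ there is a strictly admissible workload of declared transactions with no stable schedule.

*Proof.* (1) Color greedily in order of decreasing size. A footprint of size $r$ meets at most $\min\{r,s/r\}\,\Delta(H)\le\kappa\Delta(H)$ footprints of size at least $r$, including itself.

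(2) The linear program for $\chi_f(H)$ has at most $2^s$ covering constraints. So it has an optimal solution with at most $2^s$ nonzero weights. Round these up.

(3) Choose $H$ with $\chi_f(H)>\Delta(H)/\rho$. Generate a copy of $H$ at each time $\lfloor i\Delta(H)/\rho\rfloor$, for $i\ge0$. This is strictly admissible with $b=\Delta(H)$. A stable schedule would color the first $i$ copies with $i\Delta(H)/\rho+O(1)$ colors. They need at least $i\chi_f(H)$ colors, a contradiction for large $i$. ∎

## 4 Greedy Scheduler with Low Latency

**High-level Idea:** The leader handles one window of transactions at a time. In each step it tries all of them and commits a maximal conflict-free set. The footprint of a waiting transaction can move, but only when a shard that it opened in an earlier round is written. The adversary's constraint limits how often this happens.

> **Algorithm 1: GreedyScheduler**
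>
> Window $i$ consists of the transactions generated in $[i\tau,(i+1)\tau)$. From time $(i+1)\tau+\mathfrak D$, repeat the following step until window $i$ is finished.
>
> 1. Compute the footprint of each pending transaction of the window in the current state.
> 2. Commit a maximal set of these transactions with pairwise disjoint footprints.

### 4.1 Analysis for Algorithm 1

**Lemma 4.1.** Suppose that each shard is opened by at most $\Delta$ committed transactions of a window. Then Algorithm 1 finishes the window within $(1+k\Delta/h)^h$ steps.

*Proof.* Fix a transaction $T$, and consider the steps up to and including the one that commits it. In a given step, let $A_j$ be the possibly empty set that $T$ would open in round $j$. Say that the step *hits round $j$* if it commits a transaction whose footprint meets $A_j$. Every step hits some round, either by maximality or because it commits $T$.

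For $0\le j\le h$, cut the sequence of steps after every step that hits one of the rounds $1,\dots,j$. Call the pieces *$j$-runs*. There is one $0$-run, and every $h$-run is a single step.

Within a $(j-1)$-run, only the last step can change a shard that $T$ opens before round $j$. So $A_j$ is the same in all steps of the run. At most $\Delta|A_j|$ of these steps hit round $j$. Hence the run splits into at most $1+\Delta|A_j|$ $j$-runs.

Start from the $0$-run and repeatedly pass to a longest piece. We end at a single step, and the total number of steps is at most $\prod_{j=1}^h(1+\Delta|A_j|)$ for the sets $A_j$ of that step. These sets satisfy $\sum_j|A_j|\le k$. The inequality of arithmetic and geometric means gives the bound. ∎

**Theorem 4.2 (Stability of GreedyScheduler).** Let $\rho\le(h/3k)^h\,b^{1-h}$, and run Algorithm 1 with $\tau=\lfloor(3bk/h)^h\rfloor$. If its execution is admissible, then the latency is at most $2(3bk/h)^h+2\mathfrak D$, and at most $(3b+2\rho\mathfrak D)s$ transactions are pending at any time.

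*Proof.* We have $\rho\tau\le b$, so Lemma 4.1 applies with $\Delta=2b$. Since $1+2bk/h\le3bk/h$, each window takes at most $\tau$ steps and finishes before the next one starts. A transaction waits at most $\tau+\mathfrak D$ for the processing of its window to start. It is pre-committed within $\tau$ further time units, and its result is delivered within $\mathfrak D$. The queue bound is $s(\rho L+b)$ with $L=2\tau+2\mathfrak D$. ∎

## 5 Backpressure Scheduler with Optimal Rate

**High-level Idea:** The pending transactions of one window may all conflict in the current state. We therefore take each transaction of a step from a different window.

The *load vector* of a window records, for each shard, how many of its committed transactions opened that shard. Take a window with load $0$, and let $A_0$ be the current footprint of one of its transactions. Next take a window whose load is already the indicator vector $\mathbf 1_{A_0}$, and let $A_1$ be a current footprint in that window. Then take a window with load $\mathbf 1_{A_0}+\mathbf 1_{A_1}$, and so on.

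All these footprints are valid in the current state. Apart from the last one, they also add up to the load of a single window. So they have small congestion and can be colored as if they had been declared. Backpressure maintains a supply of windows with the required loads.

**Algorithm Details:** Let $\gamma\le\kappa$ and $a\ge0$ satisfy $\chi(H)\le\gamma\Delta(H)+a$ for all $H$. By Lemma 3.1, we may take $(\gamma,a)=(\kappa,0)$ or $(1/\rho^*,2^s)$. Assume that $\rho\gamma\le1-\varepsilon$ with $\varepsilon>0$, and set
$$\tau=\Big\lceil\frac{\gamma b+a+3}{\varepsilon}\Big\rceil,\qquad \Delta=\lfloor\rho\tau+b\rfloor,\qquad c=\lfloor\gamma\Delta+a\rfloor+1,$$
$$M=sc(c+1),\qquad Q=Ms\Delta(\Delta+1)^s .$$
Windows have length $\tau$, and an *epoch* consists of $Q$ consecutive windows. In an admissible execution, every load vector lies in $\{0,\dots,\Delta\}^s$.

Let $x(\theta)$ be the number of unfinished windows of the current epoch with load $\theta$. The symbol $\bot$ stands for a finished window. Define the *pressure* by
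$$\pi(0)=M,\qquad \pi(\bot)=0,\qquad \pi(\theta)=x(\theta)\ \text{ for all other }\theta .$$

> **Algorithm 2: BackpressureScheduler**
>
> Start on an epoch $\mathfrak D$ time units after it ends. While $x(0)>0$, perform the following step.
>
> 1. Set $\theta_0=0$ and $i=0$.
> 2. While $\theta_i\ne\bot$ and $x(\theta_i)>0$:
>    - Choose an unfinished window with load $\theta_i$ and a pending transaction $T_i$ in it. Let $A_i$ be the footprint of $T_i$ in the current state.
>    - Set $\theta_{i+1}=\bot$ if $T_i$ is the only pending transaction of its window. Otherwise set $\theta_{i+1}=\theta_i+\mathbf 1_{A_i}$.
>    - Give $T_i$ the weight $g_i=\pi(\theta_i)-\pi(\theta_{i+1})$, and increase $i$ by one.
> 3. Color the chosen footprints with $c$ colors.
> 4. Discard the transactions with weight at most $0$. Commit a color class of largest total weight.
>
> When $x(0)=0$, commit the remaining transactions of the epoch one at a time.

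### 5.1 Analysis for Algorithm 2

We assume throughout that the execution is admissible.

**Lemma 5.1.** In every step of the main loop, the coloring in line 3 exists, and the committed transactions have total weight at least $M/c$.

*Proof.* Footprints are nonempty, so the vectors $\theta_i$ are distinct. Hence line 2 chooses distinct windows and stops at some $\theta_\ell$ with $\pi(\theta_\ell)=0$.

The indicator vectors of $A_0,\dots,A_{\ell-2}$ add up to $\theta_{\ell-1}$, which is the load of an actual window. So these footprints have congestion at most $\Delta$, and $c-1$ colors suffice for them. The footprint $A_{\ell-1}$ gets the last color.

The weights telescope to $\pi(0)-\pi(\theta_\ell)=M$. Thus the positive weights add up to at least $M$, and some class has at least $M/c$ of that total. ∎

**Lemma 5.2.** Algorithm 2 finishes an epoch within $\tau Q$ steps.

*Proof.* Consider the potential
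$$\Phi=M\,x(0)+\frac12\sum_{\theta\ne0}x(\theta)^2,$$
where the sum is over load vectors. It starts at no more than $MQ$ and is never negative.

Committing $T_i$ moves one window from $\theta_i$ to $\theta_{i+1}$. The $\theta_i$ are distinct, so a step changes each $x(\theta)$ by some $\delta(\theta)\in\{-1,0,1\}$. A step commits at most $s$ transactions, so at most $2s$ of these changes are nonzero. By Lemma 5.1, the change in $\Phi$ is
$$\sum_\theta\pi(\theta)\delta(\theta)+\frac12\sum_{\theta\neq0}\delta(\theta)^2\ \le\ -\frac Mc+s\ =\ -sc .$$
The main loop therefore takes at most $MQ/(sc)=(c+1)Q$ steps.

During the main loop, $x(\theta)\le M$ for every $\theta\ne0$. Indeed, $x(\theta)$ grows by at most one in a step. It grows only when a window arrives from a vector of strictly larger pressure, and that pressure is at most $M$ by induction.

So at most $M(\Delta+1)^s$ windows are unfinished when the loop ends. By admissibility, each has at most $s\Delta$ transactions. The final part therefore takes at most $Q$ steps.

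The total is at most $(c+2)Q$ steps. Finally,
$$c+2\le\gamma(\rho\tau+b)+a+3\le(1-\varepsilon)\tau+\varepsilon\tau=\tau. \qquad ∎$$

**Theorem 5.3 (Stability of BackpressureScheduler).** Let $h$ and $b$ be arbitrary, and suppose that the execution of Algorithm 2 is admissible.

(i) For every $\rho<\rho^*$, Algorithm 2 with $(\gamma,a)=(1/\rho^*,2^s)$ has bounded queues and bounded latency. For $\rho>\rho^*$, there is a burstiness for which no scheduler is stable. Hence the stability threshold is exactly $\rho^*$, for every $h$.

(ii) For $\rho\le(1-\varepsilon)/\kappa$, Algorithm 2 with $(\gamma,a)=(\kappa,0)$ has latency at most $(2b/\varepsilon)^{O(s)}+2\mathfrak D$.

*Proof.* By Lemma 5.2, each epoch finishes before the next one starts. The latency is therefore at most $2\tau Q+2\mathfrak D$, and the queues are bounded.

For (i), take $\varepsilon=1-\rho/\rho^*$. The negative statement is Lemma 3.1(3).

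For (ii), we have $\Delta=O(b/\varepsilon)$ and $c\le\tau=O(sb/\varepsilon)$. This gives $\tau Q=(2b/\varepsilon)^{O(s)}$. ∎

## 6 Lower Bounds on Latency

In this section each shard holds one account, and a transaction writes every shard that it opens. Intersecting footprints are therefore true conflicts. Each workload is fixed in advance and the bounds hold for all of its schedules, so they also cover randomized schedulers.

For an integer $q\ge1$, a *register* consists of $\binom{q+1}2$ shards, one for each two-element subset of $\{0,\dots,q\}$. *Line* $i$ consists of the $q$ shards whose subset contains $i$. To *visit* the register with *ticket* $t$, a transaction opens line $t\bmod(q+1)$. For $q=1$, a register is a single shard.

**Lemma 6.1.** Any two visits to a register conflict, and the register can be used as one variable. If a set of visits carries distinct tickets from $\{0,\dots,m-1\}$, then at most $2\lceil m/(q+1)\rceil$ of them open any one shard.

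*Proof.* Any two lines share a shard. A visitor reads the value with the largest sequence number on its line, which is thus the latest value. It writes its new value to the whole line with the next sequence number. For the last claim, each shard lies on exactly two lines. ∎

### 6.1 The Rate of the Greedy Scheduler Is Tight

**High-level Idea:** Transactions climb a tree, and a fixed fraction of them must pass through the root. Each internal node moves to fresh shards after a few visits, so no shard is congested in any order. However, the waiting transactions follow the node when it moves, so they continue to conflict.

**Construction Details:** Let $h\ge2$ and $b\ge4$. Set
$$q=\lfloor k/h\rfloor,\qquad \beta=\lfloor b/4\rfloor,\qquad F=(q+1)\beta .$$
Take a complete $F$-ary tree with leaves at level 1 and root at level $h$. Number the children of each node $0,\dots,F-1$, and write $\nu(y)$ for the number of a child $y$.

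Each leaf has one register. Each internal node $u$ has registers $(u,0),(u,1),\dots$, called its *versions*. Different registers use different shards. Each non-root node $y$ has a *pointer* $(v,t)$, consisting of a version of its parent and a ticket. Initially this pointer is $(0,\nu(y))$.

A transaction first visits a prescribed leaf with a prescribed ticket, and it is always *admitted* there. Suppose that it has been admitted at a non-root node $y$ with parent $u$ and pointer $(v,t)$. It then visits $(u,v)$ with ticket $t$.

- If $(u,v)$ has so far admitted $i<F$ transactions, it admits this one. The pointer of $y$ becomes $(v,F+i)$, and the transaction continues from $u$.
- Otherwise $(u,v)$ is *full* and *rejects* the transaction. The pointer of $y$ becomes $(v+1,\nu(y))$, and the transaction ends.

A transaction also ends when it is admitted at the root. In either case it has been executed. A version is visited only after all earlier versions are full. So at any moment, only the first non-full version of a node can admit.

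**Lemma 6.2.** This process can be implemented by transactions with at most $h$ rounds and at most $k$ shards. In every serial execution, each shard of an internal node is opened at most $b$ times.

*Proof.* Each register stores a set of records. The record of a transaction lists its visits and their outcomes. When a transaction ends, it writes its own record, together with all records it has read, to every register it visited. Consequently, a stored set that contains the record of $T'$ also contains everything that $T'$ read.

We claim that when $T$ is admitted at a node $u$, it has read the records of all earlier transactions admitted at $u$. These records determine the pointer of $u$, so $T$ can make its next visit.

We use induction on the position of $T$ in the serial order, and then on the level. The claim is clear at a leaf. Suppose that $T$ comes from the child $y$ and is admitted by $(u,v)$. The records of the earlier visitors of $(u,v)$ are in that register. If $v>0$, let $T'$ be the transaction that came from $y$ and was rejected by $(u,v-1)$. Let $T''$ be the last transaction admitted by $(u,v-1)$. By the claim at $y$, $T$ has read the record of $T'$. In turn, $T'$ read the record of $T''$, and $T''$ read the records of all transactions admitted at $u$ before it. This proves the claim.

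Each visit takes one round and opens $q$ shards, so a footprint has at most $hq\le k$ shards. The visits to one version carry distinct tickets below $2F$. By Lemma 6.1, each of its shards is opened at most $4\beta\le b$ times. ∎

**Lemma 6.3.** Every schedule commits at most $2^{h-1}t$ of these transactions in the first $t$ time units.

*Proof.* Let $n_j$ be the number of committed transactions that were admitted at level $j$. A version rejects only after it has admitted $F$ transactions, and it rejects at most one transaction from each of its $F$ children. So there are at most $n_j$ rejections at level $j$, and $n_{j-1}\le2n_j$. Hence $n_1\le2^{h-1}n_h$.

Two transactions that would both be admitted at the root in the same state visit the same version, so they conflict. Therefore $n_h\le t$. ∎

**Theorem 6.4 (Linear latency).** Let $2\le h\le k$, $b\ge4$, $s\ge k(kb/h)^h$ and $(14h/k)^h\,b^{1-h}\le\rho\le1$. There is a strictly admissible workload for which every schedule has latency at least $sb/(7k2^h)$ and, at some time, at least $sb/(14k)$ pending transactions.

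*Proof.* A *wave* contains one transaction for each leaf and each ticket $0,\dots,q$. Its size is $W=(q+1)^h\beta^{h-1}$. We have $k/h\le q+1\le2k/h$ and $b/7\le\beta\le b/4$. The hypotheses therefore give
$$\rho W\ge7\cdot2^h\qquad\text{and}\qquad s\ge kW .$$
Generate $R=\lfloor2s\beta/(kW)\rfloor$ waves, one every $\lceil2/\rho\rceil$ time units, starting at time 0. Then $R\ge\beta$, and the number of transactions is $n=RW\ge s\beta/k\ge sb/(7k)$.

*Number of shards.* An internal node with $n_u$ transactions in its subtree needs at most $n_u/F$ versions. So each internal level needs at most $n/F$ registers. Since $R\ge\beta$, the number of leaves is also at most $n/F$. The number of shards used is at most
$$h\cdot\frac nF\cdot\frac{q(q+1)}2\le\frac{kn}{2\beta}\le s .$$

*Admissibility.* Each wave opens each leaf shard twice. So at most $\rho t+2$ transactions generated in $t$ time units open it. Lemma 6.2 covers all other shards, in every order.

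*Latency.* The last wave is generated by time $3R/\rho=3n/(\rho W)\le n/2^h$. By Lemma 6.3, at least $n/2$ transactions are then pending, and the last one commits no earlier than time $n/2^{h-1}$. The latency is therefore at least $n/2^h$. ∎

Fix $h\ge2$, $k$, $b\ge4$ and $\mathfrak D$. Theorems 4.2 and 6.4 together determine, within a factor $42^h$, the largest rate at which the latency can stay bounded as $s$ grows.

### 6.2 Exponential Latency Is Necessary

**High-level Idea:** The previous workload ends when it runs out of fresh shards. To continue forever, the transactions must reuse shards while respecting a budget for each window. They try to agree on a small set of registers in which every pending group of transactions still has some budget, and they all go there. Such a set exists unless exponentially many groups are pending.

**Construction Details:** Let $h\ge2$. Let $q$ and $G$ be positive integers, with $G$ divisible by 4, such that
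$$2q\le k,\qquad \rho q\le1,\qquad q\le G^3\le qb/96,\qquad 2Gq^2\le s. \tag{1}$$
Set
$$\beta=12G^2,\qquad n=\frac{G\beta}4,\qquad \ell=2\Big\lceil\frac{2G\beta}{q+1}\Big\rceil,\qquad \tau=\Big\lceil\frac\ell\rho\Big\rceil,\qquad P=\Big\lfloor\frac{\rho qG}{256}\Big\rfloor .$$
By (1), $\ell\le96G^3/(q+1)\le b$. We assume $P\ge1$, since the bound below is trivial otherwise.

Form $\lfloor s/q^2\rfloor$ disjoint registers. Call $G$ of them *owners* and number them $0,\dots,G-1$. The others form the *pool* $Z$, so $|Z|\ge\max\{G,\,s/(4q^2)\}$. At every multiple of $\tau$, the adversary generates a *bundle* of $n$ transactions for each owner.

A transaction visits its owner in round 1 and one other register, its *target*, in round 2. The owner counts the targets of each of its bundles. A bundle has *exhausted* a register once it has chosen it as a target $\beta$ times, and it never chooses that register again. An unfinished bundle has exhausted fewer than $G/4$ registers.

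An *event* is either a bundle exhausting a pool register or a bundle finishing. Each owner $u$ stores a set $K_u$ of known events and adds its own events at once.

For a set $K$ of events, call a $P$-element subset of $Z$ *usable* if no bundle, other than those finished according to $K$, has exhausted all of it according to $K$. Let $U(K)$ be the lexicographically first usable set. If there is none, let $U(K)=Z$.

The transactions of an owner $u$, in the order in which they execute, form *cycles*. A cycle is a gossip phase followed by a work phase, each with $G/2+1$ transactions. The owner stores its position in the cycle.

- A **gossip** transaction targets the first owner other than $u$ that has not been targeted in this phase and that its bundle has not exhausted. Fewer than $G$ owners are excluded, so one exists. Both owners replace their sets of events by the union of the two.
- A **work** transaction targets the first register of $U(K_u)$ that its bundle has not exhausted. One exists, because $u$ knows its own events.

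The $i$-th transaction of a bundle, for $0\le i<n$, visits its owner with ticket $G\beta+i$. When a bundle of owner $u$ targets a register that it has targeted $j$ times before, it uses ticket $u\beta+j$.

**Lemma 6.5.** The workload is strictly admissible. It generates at least $\rho(q+1)Gt/64$ transactions in the first $t$ time units.

*Proof.* In any serial execution, the transactions generated at one time visit each register with distinct tickets below $2G\beta$. By Lemma 6.1, at most $\ell$ of them open any one shard. An interval of length $t$ thus contributes at most $\ell\lceil t/\tau\rceil\le\rho t+b$ to that shard.

For the second claim, $Gn=3G^4$ transactions are generated every $\tau$ time units, and $\tau\le2\ell/\rho\le192G^3/(\rho(q+1))$. ∎

**Lemma 6.6.** Consider a schedule in which no owner ever has more than $B$ generated and unfinished bundles, where $GB<(s/(Gq^2))^P$. This schedule commits at most $4Pt+6G^2$ transactions in the first $t$ time units.

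*Proof.* We first show that a usable set always exists. Sets of events are passed on whole. So the events of any one owner that appear in $K_u$ are all of that owner's events up to some earlier moment. Hence at most $GB$ bundles appear in $K_u$ without being listed as finished. Each of them rules out at most a fraction
$$\Big(\frac{G}{4|Z|}\Big)^P\le\Big(\frac{Gq^2}{s}\Big)^P$$
of the $P$-element subsets of $Z$. Some subset remains, so $|U(K_u)|=P$.

Now consider the first $t$ time units, and let $N$ be the number of transactions committed in them. Call a cycle of $u$ *quiet* if the next gossip phase of $u$ is completed within this time and $K_u$ does not change from the start of the cycle to the end of that phase.

There are at most $N/\beta+N/n\le2N/\beta$ events, so each $K_u$ changes at most that often. Each change spoils at most two cycles of $u$, and the time limit spoils at most two more. The number of transactions outside quiet cycles is therefore at most
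$$G(G+2)\Big(\frac{4N}\beta+2\Big)\le\frac N2+3G^2 .$$

Suppose that one step commits work transactions from quiet cycles of two owners $u$ and $v$. Before this step, the gossip phase of $v$ left $K_v$ at more than half of the owners. After this step, the next gossip phase of $u$ reads more than half of the owners, and $K_u$ does not change. So $K_v\subseteq K_u$. By symmetry, $K_u=K_v$.

Thus all work transactions from quiet cycles that commit in one step have their targets in the same set of $P$ registers. There are at most $P$ of them. Half of each quiet cycle is work, so quiet cycles contain at most $2Pt$ transactions. We obtain $N\le2Pt+N/2+3G^2$, which gives the lemma. ∎

**Theorem 6.7 (Exponential latency).** Let $h\ge2$, and let $q$ and $G$ be positive integers that satisfy (1), with $G$ divisible by 4. There is a strictly admissible workload for which, in every schedule, both the latency and the largest number of pending transactions are at least
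$$\frac1G\Big(\frac{s}{Gq^2}\Big)^{\lfloor\rho qG/256\rfloor}-1 .$$

*Proof.* Let $B$ be the supremum of the number of generated and unfinished bundles of one owner. Both quantities in the theorem are at least $B-1$.

Suppose that $GB<(s/(Gq^2))^P$. We have $4P\le\rho qG/64<\rho(q+1)G/64$. By Lemmas 6.5 and 6.6, the number of pending transactions then grows without bound. This is impossible, since it never exceeds $GBn$. ∎

**Corollary 6.8.** Let $h\ge2$. The following bounds hold for every scheduler, in the worst case over strictly admissible workloads.

(i) For fixed $\rho>0$ and $b\ge12s^3$, the latency is $2^{\Omega(s)}$. For $k=2$, $b=12s^3$ and fixed $\rho<1/2$, Algorithm 2 achieves latency $2^{O(s\log s)}+2\mathfrak D$.

(ii) For every $\rho>0$ and every $p$, there is a constant $b$ for which the latency is $\Omega(s^p)$, already with $k=2$.

(iii) For $b=96$, a suitable $k=\Theta(s^{3/7})$ and $\rho=1/(16k)$, the latency is $2^{\Omega(s^{1/7})}$.

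*Proof.* Apply Theorem 6.7 for large $s$.

For (i), take $q=1$ and $G=4\lfloor s/8\rfloor$. The upper bound is Theorem 5.3(ii) with $\kappa=2$.

For (ii), take $q=1$, a multiple $G$ of 4 with $\lfloor\rho G/256\rfloor\ge p$, and $b=96G^3$.

For (iii), take the largest multiple $G$ of 4 with $2G^7\le s$, and set $q=G^3$ and $k=2q$. ∎

## 7 Conclusions

Declaring access sets does not change the stability threshold of a sharded blockchain, but it can reduce the latency exponentially. Without declarations, a latency independent of the number of shards requires a lower rate. For constant $h$ and $b\ge4$, that rate falls by a factor $\Theta(kb)$ with each round of indirection, and greedy speculation attains it. For denial-of-service protection, this means that limiting the load of every shard does not ensure low latency, even if the limit holds for every order of execution.

Several questions remain open. The two bounds on the latency threshold differ by a factor $42^h$. For constant $k$ and $b$ and rates above this threshold, our lower bounds are polynomial in $s$, while our upper bound is exponential. The hard workloads use specially designed programs with large accounts, and we do not know whether small accounts suffice. Finally, both schedulers rely on one leader that holds the state. It would be useful to obtain the same rates with several leaders that each hold only part of it.
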